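# Rational structure and connectedness of the solution sets of linear fractional vector optimization problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Pareto and weak Pareto solution sets of a linear fractional vector optimization problem are known to be semi-algebraic. We prove, with no boundedness or regularity assumption, that each has a dense subset consisting of finitely many manifolds that are rationally parametrized over the field generated by the data. Hence, for rational data, rational solutions are dense. If the constraint set is a polytope, the Pareto solution set is connected by line segments. For unbounded constraint sets this can fail even when the solution set is connected. We also let the constant terms depend affinely on a parameter, counting positivity of the denominators among the constraints. The Pareto solution map is then lower semicontinuous outside finitely many hyperplanes. The solvability sets of such families are exactly the finite unions of semi-algebraic sets that are open in their affine hulls.

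**KEYWORDS** Linear fractional vector optimization; Arrow–Barankin–Blackwell theorem; rational solution; semi-algebraic set; connectedness by line segments; lower semicontinuity

## 1. Introduction

The solution sets of a linear vector optimization problem are described by the Arrow–Barankin–Blackwell theorem [1,2]: they consist of finitely many faces of the constraint polyhedron, and they are connected by line segments. In particular, for rational data, every solution is a limit of rational solutions.

For a linear fractional vector optimization problem (LFVOP), the Pareto solution set can be curved and non-closed [3]. Choo and Atkins analysed the bicriteria case in [4]. In [5] they proved that the *weak* Pareto solution set over a polytope is connected by line segments. Their question about the connectedness of the Pareto solution set was settled by Yen and Phuong [7], who used Malivert's optimality conditions [6]; see also Benoist [8]. Over an unbounded polyhedron there can be many components [9], and all of them are then unbounded [10]. A survey is given in [13].

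Huong, Yao and Yen [11, Theorem 4.5] obtained a structure theorem valid for every LFVOP: both solution sets are semi-algebraic, so they have finitely many components. Estimates for the number of components can be found in Hieu [12]. These results also hold for affine vector variational inequalities, and they do not tell us which algebraic varieties occur. For instance, they leave open whether a solvable LFVOP with integer data has a rational solution.

We show that LFVOPs are much more rigid than semi-algebraicity suggests. The results are as follows.

(a) Each of the two solution sets contains finitely many rationally parametrized manifolds, defined over the field of the data, whose union is dense in it. Solutions with coordinates in that field are therefore dense (Theorem 3.1).

(b) Over a polytope, the Pareto solution set is connected by line segments (Theorem 4.1).

(c) Let the constant terms depend affinely on a parameter, and count positivity of the denominators among the constraints. Then the Pareto solution map is lower semicontinuous outside an explicit finite union of proper affine subspaces (Theorem 5.1). A set is the solvability set of such a family if and only if it is a finite union of semi-algebraic sets, each open in its affine hull (Theorem 5.2).

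Statements (a) and (b) form a fractional counterpart of the Arrow–Barankin–Blackwell theorem. Statement (a) is false for monotone affine vector variational inequalities, even skew-symmetric ones. Concerning (c), the stability theorems in [10] give upper semicontinuity under additional hypotheses. The general theory of closed-valued semi-algebraic maps [14] gives an exceptional set of lower dimension, but not a linear one.

Both (a) and the semicontinuity in (c) come from a theorem of the alternative (Theorem 3.2). At a Pareto solution, a criterion can either be moved in both directions without leaving the solution set, or its value is a quotient of two determinants. The proof uses coordinatewise products of linear subspaces. Our lemma on such products is related to the Kneser-type theorem of Mirandola and Zémor [15] and to Bernstein's work on Hadamard products [16]. We prove it directly.

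Section 2 contains auxiliary results. Sections 3 and 4 prove (a) and (b). Section 5 proves (c) and shows the limits of (a) and (b).

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. For a vector $z$ and an index set $J$, we put $z_J=(z_i)_{i\in J}$. For a set $A$ of vectors, $A_J=\{z_J:z\in A\}$. Inequalities and products of vectors are coordinatewise.

### 2.1. Linear fractional vector optimization

Let $p_i,q_i$ $(i\in[m])$ and $g_l$ $(l\in[r])$ be affine functions on $\mathbb R^n$. Put $f_i=p_i/q_i$, $f=(f_1,\dots,f_m)$, and
$$K=\{x: g_l(x)\ge0\ \ \forall l\},\qquad \Omega=\{x:q_i(x)>0\ \ \forall i\}.$$
We study the problem
$$\text{(VP)}\qquad \text{Minimize } f(x)\ \text{ subject to }\ x\in K\cap\Omega .$$
It is called *standard* if $K\subset\Omega$, which is the usual assumption. The slightly wider class is convenient because perturbations need not preserve this inclusion.

A feasible point $x'$ *dominates* $x$ if $f(x')\le f(x)$ and $f(x')\ne f(x)$. The *Pareto solution set* $\mathrm{Sol}$ consists of the undominated feasible points. The *weak Pareto solution set* $\mathrm{Sol}^w$ consists of the feasible $x$ for which no feasible $x'$ satisfies $f(x')<f(x)$.

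We need a strictly complementary form of the optimality conditions of [6].

**Lemma 2.1:** *Let $x$ be feasible, $z=f(x)$, and $h_i=p_i-z_iq_i$. Consider the identity*
$$\sum_{i=1}^m\lambda_ih_i=\sum_{l=1}^r\nu_lg_l. \tag{2.1}$$

(i) *If (2.1) holds with $\lambda>0$ and $\nu\ge0$, then $x\in\mathrm{Sol}$.*

(ii) *Let $x\in\mathrm{Sol}$, let $\Phi=\{x'\in K\cap\Omega:f(x')=z\}$, and let $\mathcal A$ be the set of $l$ such that $g_l$ vanishes on $\Phi$. Then (2.1) holds with $\lambda>0$, $\nu_l>0$ for $l\in\mathcal A$, and $\nu_l=0$ for $l\notin\mathcal A$.*

(iii) *$\mathrm{Sol}^w$ is the union of the Pareto solution sets, over $K\cap\Omega$, of the nonempty subfamilies of the criteria.*

**Proof:** (i) At a dominating point, the left side of (2.1) would be negative and the right side nonnegative.

(ii) Since $\Phi$ is convex, it contains a point $x^0$ with $g_l(x^0)>0$ for all $l\notin\mathcal A$. Suppose that $h_i(x')\le0$ for all $i$ and $g_l(x')\ge0$ for $l\in\mathcal A$. For small $\varepsilon>0$, the point $x^0+\varepsilon(x'-x^0)$ is feasible with value at most $z$, so it lies in $\Phi$. Hence all these inequalities at $x'$ are equalities. The functions involved vanish at $x^0$, so Stiemke's theorem [17, Section 7.8] gives the multipliers.

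(iii) A Pareto solution for a nonempty subfamily belongs to $\mathrm{Sol}^w$. Conversely, let $x\in\mathrm{Sol}^w$. The system consisting of all the inequalities $h_i<0$ and of the constraints active at $x$ has no solution, by the same segment argument. Motzkin's theorem [17, Section 7.8] gives (2.1) with $\nu\ge0$ and $0\neq\lambda\ge0$. The argument in (i) applies to the criteria with $\lambda_i>0$. □

Each subproblem in (iii) is again of the form (VP): a criterion is discarded, without changing $\Omega$, by replacing its numerator with zero.

### 2.2. Semi-algebraic sets

We use three classical facts.

**(S1)** A set defined by a first-order formula with coefficients in a subfield $\mathbb F\subset\mathbb R$ is a Boolean combination of sign conditions on polynomials over $\mathbb F$ [18, Chapter 2]. Consequently, any of its points whose coordinates are algebraically independent over $\mathbb F$ is an interior point.

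**(S2)** A closed semi-algebraic set is a finite union of sets, each given by finitely many non-strict polynomial inequalities [19, Theorem 2.7.2].

**(S3)** The image of a complex affine algebraic set under a polynomial function is finite or cofinite in $\mathbb C$. This is a case of Chevalley's theorem [18, Chapter 1].

### 2.3. Products of linear subspaces

Let $M$ be a finite set. Let $A,B\subset\mathbb R^M$ be linear subspaces, each containing a positive vector. For $(\alpha,\beta)\in A\times B$ and $J\subset M$, put
$$H_J=\beta A_J+\alpha B_J\subset\mathbb R^J.$$
In products taken in $\mathbb R^J$, we write $\alpha,\beta$ for $\alpha_J,\beta_J$. The space $H_J$ is the range of the derivative of the map $\pi_J(\alpha,\beta)=(\alpha_i\beta_i)_{i\in J}$.

Call $(\alpha,\beta)$ *generic* if it has no zero coordinate and each $H_J$ has its largest possible dimension. Generic pairs form an open dense subset of $A\times B$.

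**Lemma 2.2:** *Let $\emptyset\ne D\subset M$, and suppose that every vector of $A$ is constant on $D$. At least one of the following holds.*

(i) *There are $\alpha^*\in A$ and $\beta^*\in B$ such that $\alpha^*\beta^*$ is nonzero and vanishes outside $D$.*

(ii) *For every generic pair $(\alpha,\beta)$ there is a set $J$, with $D\subset J\subset M$, such that $(H_J^\perp)_D=\mathbb R^D$ and*
$$\theta\in\mathbb R^J,\quad \theta\alpha\in A_J,\quad \theta\beta\in B_J\quad\Longrightarrow\quad\theta\text{ is constant}. \tag{2.2}$$

**Proof:** Suppose first that, at some generic pair, $H_M$ contains a nonzero vector supported in $D$. Choose $j\in D$ at which this vector is nonzero, and put $R=M\setminus D$. Near the pair, $\pi_R$ has constant rank. Its level set through the pair is thus locally a manifold, and $\pi_{\{j\}}$ has nonzero derivative on it. By (S3), $\pi_{\{j\}}$ is unbounded on the corresponding level set in the complexification of $A\times B$.

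Take a sequence in that level set with $|\pi_{\{j\}}|\to\infty$, and divide each vector by its $j$th coordinate. This gives complex pairs $(\alpha^k,\beta^k)$ with
$$\alpha^k_j=\beta^k_j=1,\qquad \alpha^k_i\beta^k_i\to0\quad(i\in R).$$
After passing to a subsequence, there is a partition $R=P\cup Q$ with $\alpha^k_P\to0$ and $\beta^k_Q\to0$. So the $j$th coordinate is not a linear combination, on $A$, of the coordinates in $P$. Hence some $\alpha^*\in A$ has $\alpha^*_P=0$ and $\alpha^*_j=1$. Likewise, some $\beta^*\in B$ has $\beta^*_Q=0$ and $\beta^*_j=1$. This proves (i).

Otherwise, $(H_M^\perp)_D=\mathbb R^D$ at every generic pair. Fix such a pair, and choose a minimal $J\supset D$ with $(H_J^\perp)_D=\mathbb R^D$. Let $\theta$ satisfy the hypotheses of (2.2).

Given $a\in A$, the linear maps
$$A_J\times B_J\to\mathbb R^J,\qquad(\alpha',\beta')\mapsto\beta\alpha'-(\alpha+sa)\beta'$$
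have constant rank for small $s$. At $s=0$ the kernel contains $(\theta\alpha,\theta\beta)$. This vector therefore extends to a smooth family $(\alpha'(s),\beta'(s))$ of kernel vectors. Differentiation gives
$$\theta\beta a_J=\beta\dot\alpha'(0)-\alpha\dot\beta'(0)\in H_J .$$
By symmetry, $\theta\alpha B_J\subset H_J$. Thus multiplication by $\theta$ preserves $H_J$, and hence also $H_J^\perp$.

Since $\alpha$ and $\theta\alpha$ are constant on $D$, so is $\theta$. Let $J'$ be the level set of $\theta$ containing $D$. Its indicator vector is a polynomial in $\theta$, so multiplication by it preserves $H_J^\perp$. Therefore $\delta_{J'}\in H_{J'}^\perp$ for every $\delta\in H_J^\perp$, and $(H_{J'}^\perp)_D=\mathbb R^D$. Minimality gives $J'=J$, which proves (ii). □

## 3. Rational structure of the solution sets

Let $\mathbb F$ be a subfield of $\mathbb R$ containing the coefficients of all $p_i,q_i,g_l$.

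An *$\mathbb F$-patch* is a set $\varphi(O)\subset\Omega$ with the following properties. The set $O\subset\mathbb R^s$, $s\ge0$, is nonempty, open and semi-algebraic. The map $\varphi$ is rational over $\mathbb F$ and has no poles on $O$. Finally, for some $I\subset[m]$ and $C\subset[n]$, the map $x\mapsto(f_I(x),x_C)$ is a left inverse of $\varphi$. Thus a patch is a manifold on which some criteria and some variables serve as coordinates.

A polynomial is *multi-affine* if it has degree at most one in each variable. The following is our main theorem.

**Theorem 3.1:** *For every problem* (VP) *with data in $\mathbb F$:*

(i) *$\mathrm{Sol}$ contains finitely many $\mathbb F$-patches whose union is dense in $\mathrm{Sol}$. On each of them, every criterion is a quotient of two multi-affine polynomials over $\mathbb F$ in the coordinate criteria $f_I$.*

(ii) *$\mathrm{Sol}^w$ contains finitely many $\mathbb F$-patches whose union is dense in $\mathrm{Sol}^w$.*

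(iii) *$\mathrm{Sol}\cap\mathbb F^n$ is dense in $\mathrm{Sol}$, and $\mathrm{Sol}^w\cap\mathbb F^n$ is dense in $\mathrm{Sol}^w$.*

The proof rests on the next theorem. We identify $x$ with $(1,x)$, so that affine functions become linear forms in $y=(y_0,\dots,y_n)\in\mathbb R^{n+1}$.

**Theorem 3.2:** *Let $\bar x\in\mathrm{Sol}$, $z=f(\bar x)$, and $h_i=p_i-z_iq_i$. Let $I,D\subset[m]$ be disjoint. Suppose that $D\ne\emptyset$ and that the criteria indexed by $D$ have the same denominator. At least one of the following holds.*

(a) *For every neighbourhood $U$ of $\bar x$, the set*
$$\{f_D(x):x\in\mathrm{Sol}\cap U,\ f_I(x)=z_I\}$$
*is a neighbourhood of $z_D$.*

(b) *There are $\mathcal A\subset[r]$, $P\subset[m]$ and $c\in\mathbb R^D\setminus\{0\}$ such that $\sum_{j\in D}c_jh_j$ vanishes on*
$$Y=\{y:\ g_l(y)=0\ (l\in\mathcal A),\ \ p_i(y)=q_i(y)=0\ (i\in P),\ \ h_i(y)=0\ (i\in I)\},$$
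*and some $y^*\in Y$ satisfies $h_j(y^*)=0\ne q_j(y^*)$ for all $j\in D$.*

**Proof:** Take $\Phi$, $\mathcal A$ and a multiplier $\lambda^0>0$ from Lemma 2.1(ii). Define
$$L=\{y:g_l(y)=0\ \ \forall l\in\mathcal A\},\qquad N=\{y\in L:h_i(y)=0\ \ \forall i\in[m]\},$$
$$\Lambda=\Big\{\lambda\in\mathbb R^m:\sum_i\lambda_ih_i=0\text{ on }L\Big\}.$$
Put $M=[m]\setminus I$, $A=\{q_M(y):y\in N\}$ and $B=\Lambda_M$. These subspaces contain the positive vectors $q_M(\bar x)$ and $\lambda^0_M$, and Lemma 2.2 applies.

**Claim 1** Case (i) of Lemma 2.2 implies (b).

Write $\alpha^*=q_M(y^*)$ and $\beta^*=\lambda^*_M$, with $y^*\in N$ and $\lambda^*\in\Lambda$. Let $P=\{i\in M\setminus D:\alpha_i^*=0\}$. For $i\in P$ we have $p_i(y^*)=z_iq_i(y^*)=0$, so $y^*\in Y$.

For $i\in M\setminus(D\cup P)$ we have $\lambda_i^*=0$, while $h_i$ vanishes on $Y$ for $i\in I\cup P$. Thus the relation $\sum_i\lambda_i^*h_i=0$ reduces on $Y$ to $\sum_{j\in D}\lambda^*_jh_j=0$. Since $\alpha^*\beta^*\ne0$, both $c=\lambda_D^*$ and the common value $q_j(y^*)$, $j\in D$, are nonzero. This proves Claim 1.

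**Claim 2** Case (ii) of Lemma 2.2 implies (a).

We may take $U$ open. By convexity of $\Phi$, there is $x^0\in\Phi\cap U$ with $g_l(x^0)>0$ for all $l\notin\mathcal A$. There is an open neighbourhood $\mathcal N$ of $((1,x^0),\lambda^0,z)$ in $L\times\mathbb R^m\times\mathbb R^m$ with the following property. If $(y,\lambda,z')\in\mathcal N$ and
$$p_i(y)=z_i'q_i(y)\ \ \forall i,\qquad \sum_i\lambda_i(p_i-z_i'q_i)=0\ \text{ on }L, \tag{3.1}$$
then $y/y_0\in\mathrm{Sol}\cap U$. Indeed, for small $\mathcal N$, the point $y/y_0$ is feasible and lies in $U$, and $\lambda>0$. The linear form in (3.1) belongs to the span of the $g_l$, $l\in\mathcal A$. Their strictly positive combinations make up an open subset of this span, and that subset contains $\sum_i\lambda_i^0h_i$. So Lemma 2.1(i) applies.

The linear map $N\times\Lambda\to A\times B$ is onto, hence open. We can therefore choose $(\bar y,\bar\lambda)\in N\times\Lambda$ such that $(\bar y,\bar\lambda,z)\in\mathcal N$ and $(\alpha,\beta)=(q_M(\bar y),\bar\lambda_M)$ is generic. Let $J$ be given by Lemma 2.2(ii), and put
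$$V=\{y\in L:h_i(y)=0\ \ \forall i\in[m]\setminus J\},$$
$$W=\Big\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^J:\ \sum_{i=1}^m\lambda_ih_i=\sum_{i\in J}\mu_iq_i\ \text{ on }L\Big\}.$$
A vector in $\mathbb R^J$ annihilates $h_J(V)$ exactly when it extends to an element of $\Lambda$. A form $\sum_{i\in J}\mu_iq_i$ is a combination of the $h_i$ on $L$ exactly when it vanishes on $N$. Consequently,
$$h_J(V)=B_J^\perp,\qquad\{\mu:(\lambda,\mu)\in W\text{ for some }\lambda\}=A_J^\perp. \tag{3.2}$$

Define $G:V\times W\to\mathbb R^J$ by
$$G_i(y,\lambda,\mu)=\lambda_ih_i(y)-\mu_iq_i(y).$$
Its values lie in the hyperplane of vectors with coordinate sum zero. It vanishes at $(\bar y,\bar\lambda,0)$, and its derivative there is
$$(y,\lambda,\mu)\mapsto\beta h_J(y)-\alpha\mu. \tag{3.3}$$
By (3.2), the range of (3.3) is $\beta B_J^\perp+\alpha A_J^\perp$. A vector $\theta$ is orthogonal to this range exactly when $\theta\beta\in B_J$ and $\theta\alpha\in A_J$. By (2.2), the range is therefore the whole hyperplane. So $G^{-1}(0)$ is a manifold near $(\bar y,\bar\lambda,0)$, and its tangent space at this point is the kernel of (3.3).

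At a nearby point of this manifold, put $z'=f(y/y_0)$. Then $z_i'=z_i$ for $i\notin J$, and
$$z'_i-z_i=h_i(y)/q_i(y)=\mu_i/\lambda_i\qquad(i\in J).$$
Hence (3.1) holds. It follows that $y/y_0\in\mathrm{Sol}\cap U$ and $z'_I=z_I$.

Finally, let $\delta\in H_J^\perp$. Then $\alpha\delta\in B_J^\perp$ and $\beta\delta\in A_J^\perp$. By (3.2), some vector of $V\times W$ has $h_J(y)=\alpha\delta$ and $\mu=\beta\delta$. It lies in the kernel of (3.3), and the derivative of $z'_J$ along it equals $\delta$. Since $(H_J^\perp)_D=\mathbb R^D$, the map $z'_D$ is a submersion at $(\bar y,\bar\lambda,0)$. Its local image is a neighbourhood of $z_D$. This proves Claim 2 and the theorem. □

When $D=\{j\}$, alternative (b) gives a formula for $z_j$. Among the forms defining $Y$, choose a basis $e_1,\dots,e_s$ of their span. This span contains $p_j-z_jq_j$ but not $q_j$. Add coordinate forms $e_{s+1},\dots,e_n$ so that $e_1,\dots,e_n,q_j$ are independent. Then
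$$z_j=\frac{\det(e_1,\dots,e_n,p_j)}{\det(e_1,\dots,e_n,q_j)}. \tag{3.4}$$
Each $z_i$, $i\in I$, occurs in at most one row. So both determinants are multi-affine polynomials in $z_I$ over $\mathbb F$. For a given problem, only finitely many such quotients can arise.

**Proof of Theorem 3.1:** (i) We may assume that $\mathbb F$ is generated by the data, and hence countable. Let $U$ be an open set meeting $\mathrm{Sol}$. Choose $x\in\mathrm{Sol}\cap U$ and $I\subset[m]$, with $|I|$ as large as possible, such that the numbers $f_i(x)$, $i\in I$, are algebraically independent over $\mathbb F$. Put $z=f(x)$.

For $j\notin I$, apply Theorem 3.2 with $D=\{j\}$. Under alternative (a), we could keep $f_I$ fixed and make $f_j$ transcendental over the countable field $\mathbb F(z_I)$. This contradicts the maximality of $|I|$. So $z_j=\rho_j(z_I)$, where $\rho_j$ is one of the quotients (3.4).

The set $\Phi$ of Lemma 2.1(ii) lies in $\mathrm{Sol}$. Moving $x$ within $\Phi\cap U$, we may suppose that $g_l(x)>0$ for all $l\notin\mathcal A$. Near $x$, the set $\Phi$ then coincides with the affine subspace
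$$g_l=0\quad(l\in\mathcal A),\qquad p_i=z_iq_i\quad(i\in[m]). \tag{3.5}$$
Choose $C\subset[n]$ such that $x_C$ is a coordinate system on this subspace. After another small move within $\Phi\cap U$, the coordinates of $u=(z_I,x_C)$ are algebraically independent over $\mathbb F$.

Substitute $z_j=\rho_j(z_I)$ in (3.5), and apply Cramer's rule to $n-|C|$ suitable equations. This gives $x=\varphi(u)$, where $\varphi$ is rational over $\mathbb F$. The map $\varphi$ is determined by $I$, $C$, the $\rho_j$ and the selected equations. It therefore belongs to a finite list independent of $U$. The relations
$$(f_I\circ\varphi,\varphi_C)=\mathrm{id},\qquad f_j\circ\varphi=\rho_j\quad(j\notin I)$$
hold at $u$, so they are identities of rational functions.

Consider the set of $u'$ at which all the denominators just used are nonzero and $\varphi(u')\in\mathrm{Sol}$. It is first-order definable over $\mathbb F$. By (S1), its interior $O$ is semi-algebraic and contains $u$. Thus $\varphi(O)$ is a patch of the required kind. It belongs to a fixed finite list of patches in $\mathrm{Sol}$, and it meets $U$.

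(ii) Apply (i) to the subproblems in Lemma 2.1(iii).

(iii) The set $\varphi(O\cap\mathbb Q^s)$ lies in $\mathbb F^n$ and is dense in $\varphi(O)$. □

Taking $I=\emptyset$ and $D=\{j\}$ in Theorem 3.2, and using (3.4), gives the next result.

**Corollary 3.3:** *Every local maximum or minimum value of $f_j$ on $\mathrm{Sol}$ is a quotient of two determinants whose entries are data of the problem, zeros or ones. In particular, the nadir value $\sup_{\mathrm{Sol}}f_j$ belongs to $\mathbb F$ whenever it is attained.*

**Example 3.4:** The patches need not be flat. On $\{x\in\mathbb R^3:x_2>0\}$, take
$$f_1=x_1,\qquad f_2=\frac{x_3}{x_2},\qquad f_3=-\frac{x_1+x_3}{1+x_2}.$$
Here $-f_3=(f_1+x_2f_2)/(1+x_2)$ is a strict convex combination of $f_1$ and $f_2$. So points with $f_1=f_2$ are undominated. At any other point, $f_3$ can be decreased by changing $x_2$ while keeping $f_1,f_2$ fixed. Thus $\mathrm{Sol}=\{x:x_3=x_1x_2,\ x_2>0\}$.

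**Remark 3.5:** Standard LFVOPs are usually studied as skew-symmetric affine vector variational inequalities [7,11,12]. Theorem 3.1 fails in that larger class. On $\mathbb R^3$, let
$$F_1(x)=(x_2,-x_1,2),\qquad F_2(x)=(x_3,1,-x_1).$$
Both linear parts are skew-symmetric. By [11, Theorem 2.1], the weak Pareto solutions are the zeros of $\xi_1F_1+\xi_2F_2$ with $0\ne\xi\ge0$, and the Pareto solutions correspond to $\xi>0$. Both sets equal the line $x_1=\sqrt2$, $x_2+\sqrt2x_3=0$, which has no rational point.

## 4. Connectedness by line segments

A set is *connected by line segments* if any two of its points are joined, inside the set, by a path made of finitely many segments.

**Theorem 4.1:** *Let* (VP) *be standard.*

(i) *If $K$ is bounded and has $\kappa$ nonempty faces, then any two Pareto solutions are joined in $\mathrm{Sol}$ by at most $m\kappa$ segments.*

(ii) *For arbitrary $K$, if $\mathrm{Sol}$ has a bounded connected component, then $\mathrm{Sol}$ is connected by line segments.*

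**Proof:** (i) We use the scalarization of [6,7], changing one weight at a time. The functions
$$\omega_i(x,x')=q_i(x)p_i(x')-p_i(x)q_i(x')$$
are antisymmetric and affine in each argument. Put
$$\Psi(\xi)=\Big\{x\in K:\sum_i\xi_i\omega_i(x,x')\ge0\ \ \forall x'\in K\Big\}.$$
By Malivert's condition [6] (see also [11, (4.3)]), $\mathrm{Sol}=\bigcup_{\xi>0}\Psi(\xi)$. The map $\Psi$ has a closed graph and convex values. For nonempty compact $K$, its values are nonempty by the Hartman–Stampacchia theorem [20, Chapter I, Theorem 3.1].

Fix an index $i$ and positive weights $\xi_j$, $j\ne i$. Let $s=\xi_i$ run through a compact interval in $(0,\infty)$. Write $\Psi_s=\Psi(\xi)$ and $\omega^s=s\omega_i+\sum_{j\ne i}\xi_j\omega_j$. The graph of $s\mapsto\Psi_s$ is compact and has nonempty connected fibres over an interval, so it is connected. Hence $X=\bigcup_s\Psi_s$ is compact and connected.

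**Claim** If $F$ is the relative interior of a face of $K$, then $X\cap F$ is convex.

Let $x\in\Psi_s\cap F$ and $x'\in\Psi_{s'}\cap F$. Since each $\Psi_s$ is convex, we may assume $s\ne s'$. The affine function $\omega^s(x,\cdot)$ is nonnegative on $K$ and zero at $x$, so it vanishes on $F$. Thus $\omega^s(x,x')=0$, and similarly $\omega^{s'}(x',x)=0$. By antisymmetry, $(s-s')\omega_i(x,x')=0$.

So $f_i$ has a constant value $\zeta$ on the segment $[x,x']$. For every $x''=(1-\tau)x+\tau x'$ on this segment,
$$\omega_i(x'',\cdot)=q_i(x'')(p_i-\zeta q_i).$$
The number
$$s''=\frac{(1-\tau)s\,q_i(x)+\tau s'q_i(x')}{q_i(x'')}$$
lies between $s$ and $s'$, and
$$\omega^{s''}(x'',\cdot)=(1-\tau)\omega^s(x,\cdot)+\tau\omega^{s'}(x',\cdot)\ge0\quad\text{on }K.$$
Hence $x''\in X$, which proves the claim.

Thus $X$ is the union of at most $\kappa$ nonempty compact convex sets $\overline{X\cap F}$. Since $X$ is connected, their intersection graph is connected. Any two points of $X$ are therefore joined in $X$ by at most $\kappa$ segments. Two positive weight vectors are linked by $m$ changes of one coordinate, and (i) follows.

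(ii) Let $S$ be a bounded component, $x\in S$ and $x'\in\mathrm{Sol}$. Take a closed cube $Q$ whose interior contains $\overline S$ and $x'$. By (i), there is a polygonal path from $x$ to $x'$ consisting of Pareto solutions over $K\cap Q$.

If a point is dominated, then it is dominated by points arbitrarily close to it, taken on the segment towards a dominating point. Hence the path lies in $\mathrm{Sol}$, and so in $S$, until it first meets the boundary of $Q$. A first meeting point would belong to $\overline S$, which is impossible. So the entire path lies in $\mathrm{Sol}$. □

**Remark 4.2:** For $m=2$, convexity of $\mathrm{Sol}\cap F$ is known; see [12, Remark 3.3]. Topological connectedness is known from [7,8] in case (i) and from [10] in case (ii). The new point is that the convexity survives for every $m$ when only one weight varies, and this yields polygonal paths of Pareto solutions.

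## 5. Applications to parametric problems

Now let $p_i,q_i,g_l$ be affine functions of $(x,t)\in\mathbb R^n\times\mathbb R^d$. The parameter $t$ thus affects only the constant terms. Let $\mathrm{Sol}(t)$ be the Pareto solution set of
$$(\mathrm{VP}_t)\qquad\text{Minimize } f(x,t)\ \text{ subject to }\ g_l(x,t)\ge0\ \ \forall l,\quad q_i(x,t)>0\ \ \forall i.$$
These problems are not required to be standard. The *solvability set* of the family is $\{t:\mathrm{Sol}(t)\ne\emptyset\}$.

### 5.1. Lower semicontinuity

The map $\mathrm{Sol}(\cdot)$ is *lower semicontinuous* at $\bar t$ if every open set meeting $\mathrm{Sol}(\bar t)$ also meets $\mathrm{Sol}(t)$ for all $t$ near $\bar t$.

For $\mathcal A\subset[r]$ and $P\subset[m]$, let $E(\mathcal A,P)$ be the set of $t$ for which the linear system
$$g_l(x,t)=0\quad(l\in\mathcal A),\qquad p_i(x,t)=q_i(x,t)=0\quad(i\in P) \tag{5.1}$$
has a solution $x\in\mathbb R^n$. This set is empty or an affine subspace, and $E(\emptyset,\emptyset)=\mathbb R^d$. Let $E_{\bar t}$ be the intersection of all the sets $E(\mathcal A,P)$ that contain $\bar t$.

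**Theorem 5.1:** *For every $\bar t$, the restriction of $\mathrm{Sol}(\cdot)$ to $E_{\bar t}$ is lower semicontinuous at $\bar t$. In particular, $\mathrm{Sol}(\cdot)$ is lower semicontinuous at every point outside the union of the proper subspaces $E(\mathcal A,P)$.*

**Proof:** Restricting the family to $E_{\bar t}$ replaces each $E(\mathcal A,P)$ by its intersection with $E_{\bar t}$. After choosing affine coordinates, we may thus assume $E_{\bar t}=\mathbb R^d$. The case $d=0$ is trivial, so let $d\ge1$.

The graph of $\mathrm{Sol}(\cdot)$ is the Pareto solution set of the problem in the variables $(x,t)$ with criteria $(f,t,-t)$. Let $\bar x\in\mathrm{Sol}(\bar t)$. Apply Theorem 3.2 to this problem at $(\bar x,\bar t)$, with $I=\emptyset$ and with $D$ indexing the criteria $t_1,\dots,t_d$. Their common denominator is the form $y_0$.

Suppose that (b) holds. After scaling, $y^*=(1,x^*,\bar t)$. Since $y^*_0\ne0$, the set $P$ contains none of the added criteria. Thus $\bar t\in E(\mathcal A,P)$. Moreover, every $t\in E(\mathcal A,P)$ satisfies $\sum_jc_j(t_j-\bar t_j)=0$, where $c\ne0$. This contradicts $E_{\bar t}=\mathbb R^d$. Hence (a) holds, which gives lower semicontinuity. □

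When all the constant terms are independent parameters, the condition $E_{\bar t}=\mathbb R^d$ says that every consistent system (5.1) at $\bar t$ has linearly independent gradients in $x$.

### 5.2. Solvability sets

**Theorem 5.2:** *A set $S\subset\mathbb R^d$ is the solvability set of some family $(\mathrm{VP}_t)$ if and only if it is a finite union of semi-algebraic sets, each open in its affine hull.*

**Proof:** *Necessity.* The solvability set $S$ is semi-algebraic by (S1). By Theorem 5.1, each $\bar t\in S$ is interior to $S\cap E_{\bar t}$ relative to $E_{\bar t}$. Only finitely many subspaces $E_{\bar t}$ occur, and $S$ is the union of the corresponding interiors.

*Sufficiency.* If a semi-algebraic set $U$ is open in an affine subspace $E$, its complement is the union of $\mathbb R^d\setminus E$ and the closed set $E\setminus U$. By (S2), it follows that $\mathbb R^d\setminus S$ is a finite union of sets
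$$Z=\{t:\ \sigma(t)\le0\ \ \forall\sigma\in\mathcal P,\quad \ell(t)\ne0\ \ \forall\ell\in\mathcal L\}, \tag{5.2}$$
where $\mathcal P$ is a finite set of polynomials and $\mathcal L$ is a finite set of affine functions. If problems with disjoint sets of variables are combined by listing all their criteria, the resulting Pareto solution set is the product of the individual ones. So it suffices to realize the complement of one set $Z$.

Choose $e\ge1$ such that the members of $\mathcal P$ have degree at most $2e$. In multi-index notation, put
$$\Theta=\mathcal P\cup\{-(t^\gamma+t^\delta)^2:\ |\gamma|,|\delta|\le e\}.$$
This set contains the constant $-4$ and spans all polynomials of degree at most $2e$. Introduce variables $v_\gamma$ $(|\gamma|\le2e)$, $u_\sigma$ $(\sigma\in\Theta)$ and $w_\ell$ $(\ell\in\mathcal L)$. For $\sigma=\sum_\gamma\sigma_\gamma t^\gamma$, write $\sigma[v]=\sum_\gamma\sigma_\gamma v_\gamma$. Take the criteria
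$$\frac{\sigma[v]}{u_\sigma},\qquad \pm\frac{t_k+v_{\gamma+1_k}}{1+v_\gamma},\qquad \pm\frac{\ell(t)+v_0}{w_\ell}, \tag{5.3}$$
where $\sigma\in\Theta$, $|\gamma|<2e$, $k\in[d]$, $\ell\in\mathcal L$, and $1_k$ is the $k$th unit multi-index. The only constraints are that the denominators be positive.

If $v\ne0$, then $\sigma[v]\ne0$ for some $\sigma\in\Theta$. A change of $u_\sigma$ improves this criterion and affects no other. So Pareto solutions have $v=0$.

Suppose that $(v',u',w')$ dominates $(0,u,w)$. The criteria occurring with both signs keep their values. Hence $v'_{\gamma+1_k}=t_kv'_\gamma$, and so $v'_\gamma=v_0't^\gamma$ for all $\gamma$. Next, $v_0'\sigma(t)\le0$ for all $\sigma\in\Theta$, with at least one strict inequality. Taking $\sigma=-4$, we obtain $v_0'>0$. Thus $\sigma(t)\le0$ for all $\sigma\in\mathcal P$. The equality $(\ell(t)+v_0')/w_\ell'=\ell(t)/w_\ell$ now forces $\ell(t)\ne0$. So $t\in Z$.

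Conversely, if $t\in Z$, then for small $\varepsilon>0$ the point
$$v'_\gamma=\varepsilon t^\gamma,\qquad u'=u,\qquad w'_\ell=w_\ell\,\frac{\ell(t)+\varepsilon}{\ell(t)}$$
is feasible and dominates $(0,u,w)$. Hence $\mathrm{Sol}(t)$ is empty for $t\in Z$, and equals $\{(0,u,w):u>0,\ w>0\}$ for $t\notin Z$. □

### 5.3. Limits of the structure theorems

The last construction also produces standard problems, by a homogenization in the manner of Charnes and Cooper [21]. Treat $t$ as a variable and add the criteria $\pm t_k$. Homogenize all numerators and denominators using a new variable $y_0$, and require every denominator to be at least $1$.

The criteria are invariant under positive scaling, and every vector with positive denominators has a feasible multiple. So a feasible $y$ is a Pareto solution exactly when $y/y_0$ is one for the problem before homogenization. We obtain a standard LFVOP whose Pareto solution set is
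$$\{(y_0,y_0t):y_0\ge1,\ t\in S\}\times\{0\}\times[1,\infty)^{b} \tag{5.4}$$
for some $b$. Its data are rational if the polynomials and affine functions in (5.2) are. If $S$ is given by a system of strict quadratic inequalities with integer coefficients, we can use one set $Z$, with $e=1$, for each inequality. The construction then takes polynomial time.

**Corollary 5.3:** *Among standard LFVOPs with rational data and possibly unbounded constraint sets:*

(i) *there is one whose Pareto solution set is connected, but not connected by line segments;*

(ii) *there is one with an irrational, unattained nadir value;*

(iii) *for each $d\geq1$ there is one, of size polynomial in $d$, that has Pareto solutions but whose rational Pareto solutions all need at least $2^{d-1}$ bits;*

(iv) *deciding the existence of a Pareto solution, or equivalently of a rational one, is complete for the existential theory of the reals.*

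**Proof:** (i) Take $S=\{t_1=0\}\cup\{0<t_2<t_1^2\}\subset\mathbb R^2$. This set is connected, and hence so is (5.4). The map $y\mapsto t$ sends segments to segments or points. A polygonal path in $S$ from a point with $t_1\ne0$ to the axis $t_1=0$ would first meet the axis at the origin. But no segment issuing from the origin satisfies $0<t_2<t_1^2$ at all its other points.

(ii) Take $S=\{t\in\mathbb R:t^2<2\}$ and the criterion $t$.

(iii) Take $S=\{t:0<2t_1<1,\ 0<t_{k+1}<t_k^2\ \ (k<d)\}$. At every Pareto solution, the ratio $t_d$ of two coordinates satisfies $0<t_d<2^{-2^{d-1}}$.

(iv) Lemma 2.1 expresses solvability by an existential formula of polynomial size in $x,z,\lambda,\nu$. Solvability of systems of strict quadratic inequalities is hard for this theory, since it includes the realizability of planar order types in general position [22,23]. Now apply (5.4). The equivalence with rational solvability follows from Theorem 3.1(iii). □

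So the Pareto solution set of an LFVOP with rational data always has a dense set of rational points, although all of them may be very long to write down. Our results do not decide whether each component of the *weak* Pareto solution set is connected by line segments when $K$ is unbounded.
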